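\documentclass[12pt,a4paper]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\def\C{\mathfrak{C}}
\def\F{\mathcal{F}}
\def\K{\mathcal{K}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}

\title{Chains of all lengths in the lattice of embedded subsets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An embedded subset is a partition of a set of players with one distinguished
block. Grabisch showed that embedded subsets, with a bottom element added, form
a lattice, and he counted its maximal chains. We count the chains of every length
between any two comparable elements, and prove that their generating polynomial
has only real zeros. This remains true if the distinguished block must belong to
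an upward closed family whose complements form a Cohen--Macaulay complex, and the
other blocks must have sizes divisible by a given integer. It is also true for
the rank-selected subposets of these lattices, whereas a rank-selected subposet
of an interval can violate even log-concavity. For the same lattices we obtain
the M\"obius function and, as the height grows, a normal law for the length of a
random chain. Real-rootedness and the normal law extend to balanced partitions
and to direct sum decompositions of a finite vector space.
\end{abstract}

\section{Introduction}
In a game in partition function form \cite{thlu}, the worth of a coalition
depends on how the other players are organized. Such a game is a function on
\emph{embedded subsets} $(S,\pi)$, where $\pi$ is a partition of the player set
$N=[n]$ and $S\in\pi$. Grabisch \cite{gra} ordered these pairs componentwise and
added a bottom element $\bot$. His main result \cite[Prop.~2]{gra} states that
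this gives a ranked lattice $\C(n)_\bot$. Among other things, it describes the
levels and intervals of the lattice and counts the maximal chains of each
interval. He also found the M\"obius function. Since then, Grabisch and Funaki
\cite{grfu} have based a value on maximal chains, Rossi \cite{ros} has completed
the lattice to a copy of the partition lattice $\Pi(n+1)$, and Alonso-Meijide et
al.\ \cite{aafj} have studied another order on embedded coalitions.

A maximal chain describes a process in which just two groups merge at each step.
If simultaneous mergers are allowed, all chains have to be considered. For a
poset $I$ with distinct bottom and top, let $c_j$ be the number of chains from
bottom to top with $j$ intermediate elements, and call $c_I(t):=\sum_jc_jt^j$ the
\emph{chain polynomial}. If $I$ is ranked, the leading coefficient is the number
of maximal chains. By Hall's theorem, $-c_I(-1)$ is the M\"obius function between
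bottom and top. So these two results of \cite{gra} concern the same polynomial,
and our aim is to determine all its coefficients and to locate its zeros.

Chain polynomials are known to be real-rooted for simplicial posets with
nonnegative $h$-vector (Brenti and Welker \cite{brwe}), for their rank-selected
subposets (Athanasiadis et al.\ \cite{adk}), and for $\Pi(n)$ (Athanasiadis and
Kalampogia-Evangelinou \cite{ake}). The closest work is that of Br\"and\'en and
Saud Maia Leite \cite{bsl}. They attach an $h$-vector to any poset built from
partition lattices, prove that its nonnegativity implies real-rootedness, and
derive nonnegativity from a shelling condition involving chordal graphs. We rely
on their criterion. Our main task is to prove that it is satisfied, which is
quick for $\C(n)_\bot$ itself and needs two further arguments for the more general
structures below. To our knowledge the following results are new, apart from the
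special cases credited in the text.
\begin{enumerate}
\item We require $S$ to lie in an upward closed family $\F$ whose minimal members
have equal size, and the other blocks to have sizes divisible by $d$. We count
all chains in all intervals. If the complements of the members of $\F$ form a
Cohen--Macaulay complex, then every interval, and every rank-selected subposet of
the whole lattice, has a real-rooted chain polynomial. This is our main result,
Proposition~\ref{prop:main} in Section~\ref{sec:main}. It covers $\C(n)_\bot$ and
the $d$-divisible partition lattices. The M\"obius function is given in
Section~\ref{sec:mob}.
\item We prove the same real-rootedness for balanced partitions and for direct sum
decompositions of a finite vector space, with or without a distinguished block
(Section~\ref{sec:teams}). The proof uses zeros of generating functions in place
of a shelling.
\item For the posets proved real-rooted in (i) and (ii), taken whole, the length of
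a random chain is asymptotically normal as the height $r$ grows. Its mean is
asymptotic to $r/(2\ln2)$ in every case (Section~\ref{sec:law}).
\item The Cohen--Macaulay hypothesis cannot simply be dropped. Nor can one pass to
an interval and then select ranks: already in $\C(n)_\bot$, log-concavity may then
fail by a factor exponential in $n$ (Section~\ref{sec:lim}).
\end{enumerate}

\section{Background on partitions and chains}\label{sec:back}
All posets are finite. We write $P_\bot$ for $P$ with a new bottom element,
$S_{n,k}$ for the Stirling numbers of the second kind, and
$(x)_k:=x(x-1)\cdots(x-k+1)$. A real-rooted polynomial with zeros
$\xi_1\geq\xi_2\geq\cdots$ \emph{interlaces} one with zeros
$\xi'_1\geq\xi'_2\geq\cdots$ if $\xi'_1\geq\xi_1\geq\xi'_2\geq\xi_2\geq\cdots$. By
convention, $0$ interlaces and is interlaced by every real-rooted polynomial. A
sequence of real-rooted polynomials with nonnegative coefficients is
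\emph{interlacing} if each term interlaces all later ones. We use three known
facts.
\begin{itemize}
\item[(F1)] $\Pi(k)$ has $k!(k-1)!/2^{k-1}$ maximal chains, and its M\"obius
function between bottom and top is $(-1)^{k-1}(k-1)!$. An interval $[\pi',\pi]$
is isomorphic to $\prod_j\Pi(l_j)$, where the $j$th block of $\pi$ contains $l_j$
blocks of $\pi'$. Also, $x^k=\sum_jS_{k,j}(x)_j$.
\item[(F2)] If $(f_1,\ldots,f_m)$ is interlacing, every nonnegative combination of
its terms is real-rooted and is interlaced by $f_1$. For $\tau=0$ and for
$\tau=t$, the polynomials $\tau\sum_{j<k}f_j(t)+\sum_{j\geq k}f_j(t)$,
$k=1,\ldots,m+1$, form an interlacing sequence. See \cite[\S7.8]{bra} and
\cite[Lemma~2.1]{adk}.
\item[(F3)] Let $P,Q$ have top elements. If all zeros of $c_{P_\bot}$ and
$c_{Q_\bot}$ lie in $[-1,0]$, so do those of $c_{(P\times Q)_\bot}$.
\end{itemize}
The last fact comes from a theorem of Wagner \cite{wag}, as in
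\cite[Lemma~2.3]{adk}. Let $\mathcal{E}$ be the linear map sending $\binom sj$ to
$t^j$. The theorem says that if $\mathcal{E}(f)$ and $\mathcal{E}(g)$ have all
their zeros in $[-1,0]$, then so has $\mathcal{E}(fg)$. Now the number of
multichains $y_1\leq\cdots\leq y_s$ in $P$ is multiplicative under products, and
it is the polynomial in $s$ which $\mathcal{E}$ sends to $c_{P_\bot}$.

The next definition is taken from \cite{bsl}, with the order reversed.
\begin{definition}
A \emph{partition poset} is a poset $P$ with a top $\top$ such that, for each $y$,
$[y,\top]\cong\Pi(b(y))$ for some integer $b(y)$. Let $r$ be the largest value of
$b$, and let $W_k(P)$ be the number of $y$ with $b(y)=k$. Putting
$e_{r,k}(x):=x^{r-k}(x)_k$, define $p_P$ and $\eta_1,\ldots,\eta_r$ by
\[
p_P(x):=\sum_{k=1}^rW_k(P)(x)_k=\sum_{k=1}^r\eta_k\,e_{r,k}(x).
\]
Let $\K_r$ be the closed convex cone generated by $e_{r,1},\ldots,e_{r,r}$. We call
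$P$ \emph{positive} if $p_P\in\K_r$, that is, if all $\eta_k\geq0$.
\end{definition}
For instance $\Pi(r)$ is positive, since $p_{\Pi(r)}=x^r=e_{r,1}$. In general
\begin{equation}\label{eq:eta}
\eta_1+\cdots+\eta_k=\sum_{i=1}^k\frac{(-1)^{k-i}\,i^{k-r}}{i!\,(k-i)!}\,p_P(i).
\end{equation}
Indeed, $e_{r,j}/x^r$ is a polynomial of degree $j-1$ in $v=1/x$. It equals 1 at
$v=0$, and for $j>k$ it vanishes at $v=1,\frac12,\ldots,\frac1k$. Hence the left side
is the value at $0$ of the Lagrange interpolant of $p_P/x^r$ at these $k$ points.

For $T\subseteq\{2,\ldots,r\}$, the \emph{rank-selected subposet} $P^T_\bot$ consists
of $\bot$, $\top$ and all $y$ with $b(y)\in T$. Let $\alpha(T)$ be the number of
chains of $P$ on which $b$ takes exactly the values in $T$, and put
\[
\beta(T):=\sum_{U\subseteq T}(-1)^{|T\setminus U|}\alpha(U),\qquad
H^T_P(t):=\sum_{U\subseteq T}\beta(U)t^{|U|}.
\]
By inclusion-exclusion,
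\begin{equation}\label{eq:ch}
c_{P^T_\bot}(t)=(1+t)^{|T|}\,H^T_P\Big(\frac t{1+t}\Big).
\end{equation}

Parts (i) and (iii) below are due to Br\"and\'en and Saud Maia Leite
\cite[Lemma~9.3, Theorem~6.7 and \S\S3, 9]{bsl}. Part (ii) is a multivariate form of
their recursion, and a formula of this kind for $\Pi(n)$ appears in \cite{ake}. We
include the short proofs.
\begin{proposition}\label{prop:tool}
Let $P$ be a partition poset.
\begin{enumerate}
\item A monic polynomial of degree $r$ whose set of zeros is
$\{0,1,\ldots,\omega-1\}$, for some $\omega\geq1$, belongs to $\K_r$.
\item We have $\beta(T)=\sum a_1a_2\cdots a_{r-1}\,\eta_{a_r}$, summed over all
$(a_1,\ldots,a_r)\in[1]\times\cdots\times[r]$ such that
$\{i\geq 2\mid a_{i-1}<a_i\}=T$.
\item If $P$ is positive, then for every $T$ the polynomial $H^T_P$ is real-rooted
and is interlaced by $H^T_{\Pi(r)}$, and all zeros of $c_{P^T_\bot}$ lie in $[-1,0]$.
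\end{enumerate}
\end{proposition}
\begin{proof}
(i) The polynomial is $e_{\omega,\omega}$ times factors $x-a$ with $0\leq a<\omega$.
Multiply by these factors one at a time, using
\[
(x-a)e_{j,k}=\Big(1-\frac ak\Big)e_{j+1,k}+\frac ak\,e_{j+1,k+1}.
\]
Only indices $k\geq\omega$ occur, so all coefficients remain nonnegative.

(ii) For any $p=\sum_{k=1}^rW_k(x)_k$, put $\alpha_p(\emptyset):=W_1$ and
\[
\alpha_p(\{k_1>\cdots>k_\nu\}):=W_{k_1}S_{k_1,k_2}\cdots S_{k_{\nu-1},k_\nu}.
\]
Then $\alpha_{p_P}=\alpha$. Consider the linear map
\[
\Phi_r(p):=\sum_{U\subseteq\{2,\ldots,r\}}\alpha_p(U)\prod_{i\in U}t_i
\prod_{i\in\{2,\ldots,r\}\setminus U}(1-t_i).
\]
We have $\Phi_r(p_P)=\sum_T\beta(T)\prod_{i\in T}t_i$ and $\Phi_1(e_{1,1})=1$. For
$r\geq2$ the definition gives
\[
\Phi_r((x)_r)=t_r\,\Phi_{r-1}(x^r-(x)_r),\qquad
\Phi_r(p)=(1-t_r)\Phi_{r-1}(p)\ \text{ if }\deg p<r.
\]
Since $e_{r,j}-e_{r,j+1}=j\,e_{r-1,j}$, we have
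$e_{r,k}=(x)_r+\sum_{j=k}^{r-1}j\,e_{r-1,j}$. The case $k=1$ expands $x^r-(x)_r$.
Therefore
\begin{equation}\label{eq:rec}
\Phi_r(e_{r,k})=t_r\sum_{j=1}^{k-1}j\,\Phi_{r-1}(e_{r-1,j})
+\sum_{j=k}^{r-1}j\,\Phi_{r-1}(e_{r-1,j}),
\end{equation}
and iterating gives the formula.

(iii) Set $t_i=t$ for $i\in T$ and $t_i=0$ otherwise. By (\ref{eq:rec}), (F2) and
induction, $(\Phi_r(e_{r,k}))_k$ is an interlacing sequence. Its first term is
$H^T_{\Pi(r)}$, and $H^T_P=\sum_k\eta_k\Phi_r(e_{r,k})$. So (F2) gives the assertions on
$H^T_P$. Its zeros are nonpositive, and (\ref{eq:ch}) gives the rest.
\end{proof}

\section{The structure of restricted embedded subsets}\label{sec:main}
Let $d\geq1$, and let $\F\subseteq2^N$ be nonempty and closed under taking supersets.
One may think of $\F$ as the winning coalitions of a simple game.
\begin{definition}
$\C(\F,d)$ is the set of pairs $(S,\rho)$, where $S\in\F$ and $\rho$ is a partition of
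$N\setminus S$ into blocks of sizes divisible by $d$. We identify $(S,\rho)$ with the
partition $\{S\cup\{0\}\}\cup\rho$ of $N\cup\{0\}$, and order by refinement.
\end{definition}
The use of an extra point is Rossi's \cite{ros}. For $\F=2^N\setminus\{\emptyset\}$ and
$d=1$ we get Grabisch's poset $\C(n)$, with $\pi=\{S\}\cup\rho$. For $\F=2^N$ and
$d\mid n+1$ we get $\Pi^d(n+1)$, the poset of partitions of an $(n+1)$-set with all
block sizes divisible by $d$.

The family $\Delta:=\{N\setminus S\mid S\in\F\}$ is a simplicial complex. Let $f_s$ be
its number of faces of cardinality $s$, and $\delta$ the largest cardinality of a
face. Its \emph{$h$-vector} is defined by
\[
\sum_sf_st^s=\sum_{i=0}^\delta h_i\,t^i(1+t)^{\delta-i}.
\]
The complex is \emph{pure} if all maximal faces have cardinality $\delta$. About
Cohen--Macaulay complexes we need only that they are pure, that their $h$-vectors are
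nonnegative, and that their links are Cohen--Macaulay \cite[Ch.~II]{sta96}. The
complex $\Delta$ is Cohen--Macaulay when $\F$ consists of the spanning sets of a
matroid. In particular this holds for the coalitions reaching a given size, and so in
the two cases above. We put
\[
m:=\lfloor\delta/d\rfloor,\qquad E(z):=\sum_{j\geq0}\frac{z^{dj}}{(dj)!}.
\]

\begin{proposition}\label{prop:main}
Suppose that $\Delta$ is pure. Let $y=(S,\{B_1,\ldots,B_k\})$ belong to $P:=\C(\F,d)$.
\begin{enumerate}
\item $P_\bot$ is a ranked lattice of height $m+1$. Moreover, $P$ is a partition
poset with $b(y)=k+1$, $r=m+1$, and
\[
W_{j+1}(P)=\sum_sf_s\,\frac{s!}{j!}\,[z^s](E(z)-1)^j.
\]
\item We have $[\bot,y]\cong(P_0\times\cdots\times P_k)_\bot$, where
$P_0:=\C(\F\cap2^S,d)$ on the player set $S$, and $P_j:=\Pi^d(|B_j|)$ for $j\geq1$. If
$\bot\neq y'<y$, then $[y',y]\cong\Pi(l_0)\times\cdots\times\Pi(l_k)$, where
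$l_0,\ldots,l_k$ count the blocks of $y'$ inside $S\cup\{0\},B_1,\ldots,B_k$.
\item For $b_1>\cdots>b_\nu>k+1$, the number of chains $y_1<\cdots<y_\nu<y$ in $P$ with
$b(y_i)=b_i$ is
\[
\sum_{\kappa}\ \prod_{j=0}^kW_{\kappa_{1j}}(P_j)\prod_{i=1}^{\nu-1}
S_{\kappa_{ij},\kappa_{i+1,j}},
\]
summed over the arrays of positive integers with $\sum_j\kappa_{ij}=b_i$ for all $i$.
To count those with $y'\leq y_1$, replace $P_j$ by $\Pi(l_j)$.
\item Let $m_0:=m-|N\setminus S|/d$, and let $g$ be the number of $S'\in\F$ with
$S'\subseteq S$ and $|S'|=n-dm$. With $\ell:=\sum_j(l_j-1)$, the numbers of maximal
chains of $[\bot,y]$ and of $[y',y]$ are respectively
\[
\frac{g\,(m_0+1)\,(dm_0)!\,(m-k)!}{2^{m-k}\,(d!)^m}\prod_{j=1}^k|B_j|!
\qquad\text{and}\qquad\frac{\ell!}{2^\ell}\prod_{j=0}^kl_j!.
\]
\item If $\Delta$ has a nonnegative $h$-vector, then $P$ is positive. Hence, for every
$T$, all zeros of the chain polynomial of $P^T_\bot$ lie in $[-1,0]$, and
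$H^T_{\Pi(m+1)}$ interlaces $H^T_P$.
\item If $\Delta$ is Cohen--Macaulay, then all zeros of the chain polynomial of every
interval of $P_\bot$ of positive length lie in $[-1,0]$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Merging two blocks of an element of $P$ gives an element of $P$. So $P$ is an upper
set of the lattice of partitions of $N\cup\{0\}$. It is therefore a partition poset and
is closed under joins, and $P_\bot$ is a lattice.

Let $(S,\rho)$ be minimal in $P$. All blocks of $\rho$ have size $d$, since a larger one
could be split. No face of $\Delta$ contains $N\setminus S$ and $d$ further players,
since these could be split off from $S$. By purity $|N\setminus S|>\delta-d$, so
$|\rho|=m$. As $b$ drops by one along each covering relation, $P_\bot$ is ranked of
height $m+1$. The formula for $W_{j+1}$ follows by choosing first $N\setminus S$ and
then $\rho$.

(ii) An element below $y$ is obtained by refining the blocks of $y$ independently,
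which gives the first isomorphism. The second is (F1).

(iii) By (ii), such a chain amounts to a multichain in each $P_j$. Let $\kappa_{ij}$ be
the number of blocks of its $i$th element. The first element can be chosen in
$W_{\kappa_{1j}}(P_j)$ ways, and each later one is an arbitrary coarsening of its
predecessor with the prescribed number of blocks.

(iv) Suppose that $P_j$ has $M_j$ minimal elements, each with $r_j$ blocks. By (F1) it
has $M_jr_j!(r_j-1)!/2^{r_j-1}$ maximal chains, all of length $r_j-1$. Shuffling them,
we find that the product has $L!\,2^{-L}\prod_jM_jr_j!$ maximal chains, where
$L=\sum_j(r_j-1)$. For $[\bot,y]$ we have $r_0=m_0+1$ and $r_j=|B_j|/d$ for $j\geq1$.
Thus $L=m-k$, and
\[
M_0=\frac{g\,(dm_0)!}{(d!)^{m_0}m_0!},\qquad
M_j=\frac{|B_j|!}{(d!)^{r_j}r_j!}\quad(j\geq1).
\]
For $[y',y]$ take $M_j=1$ and $r_j=l_j$.

(v) Let $x$ be a positive integer. Then $p_P(x)$ counts the maps
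$\varphi:N\cup\{0\}\to[x]$ whose nonempty fibres form an element of $P$. Let
$G_s(x):=s!\,[z^s]E(z)^x$, the number of maps $[s]\to[x]$ with all fibres of size
divisible by $d$. Choosing $\varphi(0)$, and then the set of players with a different
image, we get
\begin{equation}\label{eq:p}
p_P(x)=x\sum_sf_s\,G_s(x-1).
\end{equation}
Since $G_s=0$ unless $d\mid s$, only $s\leq D:=dm$ contributes.

Removing the term of degree $\delta$ from $t^i(1+t)^{\delta-i}$ leaves
$\sum_{j=i}^{\delta-1}t^j(1+t)^{\delta-1-j}$. Repeating this down to degree $D$, we
obtain numbers $h'_i\geq0$ such that $f_s=\sum_{i=0}^Dh'_i\binom{D-i}{s-i}$ for
$s\leq D$. Hence
\[
p_P=\sum_{i=0}^Dh'_i\,q_i,\qquad q_i(x):=x\sum_s\binom{D-i}{s-i}G_s(x-1),
\]
and it suffices to prove that $q_i\in\K_{m+1}$.

The number $q_i(x)$ counts the maps $\varphi:\{0,1,\ldots,D\}\to[x]$ such that
$\varphi(j)\neq\varphi(0)$ for $1\leq j\leq i$, and every fibre not containing $0$ has
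size divisible by $d$. Because $d\mid D$, \emph{all} fibres of the restriction of
$\varphi$ to $[D]$ then have size divisible by $d$. List each of these in increasing
order, and cut it into consecutive groups of $d$ elements. This gives a partition
$\sigma(\varphi)$ of $[D]$ into $m$ blocks of size $d$.

Fix a partition $\sigma$ of $[D]$ into blocks of size $d$. Consider the $m+1$ real
intervals
\[
J_0:=[0,i],\qquad J_B:=[\min B,\max B]\quad(B\in\sigma).
\]
We have $\sigma(\varphi)=\sigma$ if and only if $\varphi$ is constant on each block of
$\sigma$ and any two blocks with the same image have disjoint intervals. Moreover, $B$
meets $[i]$ if and only if $J_B$ meets $J_0$. So the maps counted by $q_i(x)$ with
$\sigma(\varphi)=\sigma$ correspond exactly to the colourings of the $m+1$ intervals by
$[x]$ in which intersecting intervals have different colours. Here $J_0$ has colour
$\varphi(0)$.

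Colour the intervals in the order of their left endpoints. Let $a_\nu$ be the number of
earlier intervals meeting the $\nu$th one. They all contain its left endpoint, so they
have distinct colours, and the number of colourings is $\prod_{\nu=1}^{m+1}(x-a_\nu)$.
An interval that precedes the $\nu$th and contains the left endpoint of the $(\nu+1)$th
also contains the left endpoint of the $\nu$th. Thus $a_{\nu+1}\leq a_\nu+1$. As
$a_1=0$, the set of zeros of the product has the form $\{0,\ldots,\omega-1\}$. By
Proposition~\ref{prop:tool}(i) the product is in $\K_{m+1}$, and summing over $\sigma$
gives $q_i\in\K_{m+1}$. Now apply Proposition~\ref{prop:tool}(iii).

(vi) The complex attached to $P_0$ is
$\{A\subseteq S\mid A\cup(N\setminus S)\in\Delta\}$. This is the link of $N\setminus S$,
so its $h$-vector is nonnegative. For $j\geq1$, $P_j$ is isomorphic to
$\C(2^{[|B_j|-1]},d)$, whose complex is a simplex. By (v) all $P_j$ are positive, and
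(ii) and (F3) settle the case of $[\bot,y]$. If $I=[y',y]$ with $y'\neq\bot$, the same
argument with the factors $\Pi(l_j)$ applies to $c_{I_\bot}=(1+t)c_I$.
\end{proof}

The cutting of sorted blocks in (v) is akin to the lexicographic orderings of atoms used
to shell $\Pi^d(n)$, see Sagan \cite{sag} and Wachs \cite{wac}. What we need from it is
that the resulting classes are counted by colourings of intervals. Newton's inequalities
now give the following.
\begin{corollary}
In $\C(n)_\bot$, and in $\C(\F,d)_\bot$ whenever $\Delta$ is Cohen--Macaulay, the numbers
of chains of each length between two comparable elements form a log-concave and unimodal
sequence.
\end{corollary}

For $\C(n)$ we have $m=n-1$ and $g=m_0+1=|S|$, and the first formula of (iv) becomes that
of \cite[Prop.~2(x)]{gra}. The second corrects Proposition~2(xi) of the arXiv version of
\cite{gra}, where the factor $l_1(k'-k)$ should read $(k'-k)!$. As printed, that formula
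gives 9 maximal chains from an atom of $\C(3)_\bot$ to the top, while there are 3.

\section{The M\"obius function on $\C(\F,d)_\bot$}\label{sec:mob}
Between two elements other than $\bot$, the M\"obius function is that of a partition
lattice. For the remaining values, define $\varepsilon_s$ and $\lambda_s$ by
\[
\frac1{E(z)}=\sum_s\varepsilon_s\frac{z^s}{s!},\qquad
\ln E(z)=\sum_s\lambda_s\frac{z^s}{s!}.
\]
\begin{proposition}\label{prop:mob}
With the assumption and notation of Proposition~\ref{prop:main}:
\begin{enumerate}
\item $\displaystyle\mu(\bot,y)=-\Big(\sum_{S'\in\F,\,S'\subseteq S}
\varepsilon_{|S\setminus S'|}\Big)\prod_{j=1}^k\lambda_{|B_j|}$.
\item In $P^T_\bot$ we have $\mu(\bot,\top)=(-1)^{|T|+1}\beta(T)$, where $\beta(T)$ is
given by Proposition~\ref{prop:tool}(ii), (\ref{eq:eta}) and (\ref{eq:p}).
\end{enumerate}
\end{proposition}
\begin{proof}
(i) The derivative of $(x)_k$ at $0$ is $(-1)^{k-1}(k-1)!$. So
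$\sum_{w\in Q}\mu(w,\top)=p'_Q(0)$ in any partition poset $Q$. As $\mu$ is
multiplicative under products,
\[
\mu(\bot,y)=-\sum_{\bot<w\leq y}\mu(w,y)=-\prod_{j=0}^kp'_{P_j}(0).
\]
For $j=0$ use (\ref{eq:p}) and $G_s(-1)=\varepsilon_s$. For $j\geq1$ use
$p_{P_j}=G_{|B_j|}$ and $G'_s(0)=\lambda_s$.

(ii) By Hall's theorem, $\mu(\bot,\top)=\sum_{U\subseteq T}(-1)^{|U|+1}\alpha(U)$.
\end{proof}
For $d=1$ we have $\varepsilon_s=(-1)^s$, $\lambda_1=1$ and $\lambda_s=0$ for $s>1$, so
(i) contains the formula for $\mu(\bot,S\pi)$ in \cite[Prop.~8]{gra}. The case of
$\Pi^d(n)$ is in Stanley \cite{sta78}, and Ehrenborg and Readdy \cite{ehre} treat related
restrictions on block sizes.

\begin{example}
For $\C(n)$, equation (\ref{eq:p}) gives $p(x)=x(x^n-(x-1)^n)$. If $n=4$, then
$(W_1,\ldots,W_4)=(1,14,18,4)$ and
$(\eta_1,\ldots,\eta_4)=(1,\frac74,\frac{13}{12},\frac16)$. The chain polynomial of
$\C(4)_\bot$ is
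\[
1+36t+106t^2+72t^3.
\]
We recover the 72 maximal chains and the value $\mu(\bot,\top)=1$ found in \cite{gra}.
\end{example}

\section{Embedded teams and embedded subspaces}\label{sec:teams}
The proof of Proposition~\ref{prop:main}(v) rests on a linear order of interchangeable
players. We now treat two structures without this feature. Both are exponential
structures in the sense of Stanley \cite{sta78}. In this section $m$ is any positive
integer.
\begin{itemize}
\item[(a)] \emph{Balanced partitions.} Fix positive integers $d_1,\ldots,d_c$, and let $N$
contain $d_im$ players of type $i$. A \emph{part of weight} $j\geq1$, or team, is a
coalition with exactly $d_ij$ players of type $i$ for each $i$. A \emph{decomposition} is
a partition of $N$ into parts. Put $g_j:=\prod_i(d_ij)!$.
\item[(b)] \emph{Direct sums.} A \emph{part of weight} $j\geq1$ is a $j$-dimensional
subspace of $\mathbb{F}_q^m$. A \emph{decomposition} is a set of parts whose direct sum is
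$\mathbb{F}_q^m$. Put $g_j:=|GL_j(\mathbb{F}_q)|$, with $g_0=1$.
\end{itemize}
Let $\mathfrak{D}_m$ be the set of decompositions, ordered by refinement. For
$1\leq a\leq m$, let $\mathfrak{E}_{m,a}$ be the set of pairs $(S,\pi)$ where
$\pi\in\mathfrak{D}_m$ and $S\in\pi$ has weight at least $a$, ordered componentwise. Case
(a) with $c=d_1=a=1$ is $\C(m)$.

\begin{proposition}\label{prop:teams}
In cases (a) and (b):
\begin{enumerate}
\item $\mathfrak{D}_m$ and $\mathfrak{E}_{m,a}$ are positive partition posets, with $r=m$
and $r=m-a+1$ respectively.
\item If $P$ is one of them, every $P^T_\bot$ and every interval of $P_\bot$ of positive
length has a chain polynomial with all its zeros in $[-1,0]$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) The coarsenings of a decomposition correspond to the partitions of its set of parts,
and each has a unique part containing $S$. So both are partition posets, with the stated
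values of $r$. The number of ordered decompositions into $x$ possibly trivial parts, of
weights $j_1,\ldots,j_x$ with sum $m$, is $g_m/(g_{j_1}\cdots g_{j_x})$. Put
$F(z):=\sum_{j\geq0}z^j/g_j$, and let $F_{\geq a}$ be the sum of its terms of degree at
least $a$. Labelling the parts of an element injectively by $[x]$, we get
\begin{equation}\label{eq:exp}
p_{\mathfrak{D}_m}(x)=g_m\,[z^m]F^x,\qquad
p_{\mathfrak{E}_{m,a}}(x)=g_m\,x\,[z^m]F_{\geq a}F^{x-1}.
\end{equation}

Let $\mathcal{L}$ be the set of coefficientwise limits of finite products
$\prod_i(1+\gamma_iz)$ with $\gamma_i\geq0$. We claim that every $F\in\mathcal{L}$
satisfies
\begin{equation}\label{eq:claim}
[z^m]F^x\in\K_m,\qquad x\,[z^m]F_{\geq a}F^{x-1}\in\K_{m-a+1}.
\end{equation}
Both polynomials depend continuously on the coefficients of $F$ up to degree $m$, and the
cones are closed. So we may take $F$ to be a finite product. Then
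\[
[z^m]F^x=\sum_{\sum_i j_i=m}\ \prod_i\frac{\gamma_i^{j_i}}{j_i!}\,(x)_{j_i},
\]
and Proposition~\ref{prop:tool}(i) applies to each product $\prod_i(x)_{j_i}$.

Next, $F_{\geq a}$ is the sum of $\prod_{i\in A'}\gamma_iz$ over the index sets $A'$ with
$|A'|\geq a$. Grouping these by the set $A$ of their $a$ smallest elements gives
\[
F_{\geq a}F^{x-1}=z^a\sum_{|A|=a}\ \prod_{i\in A}\gamma_i
\prod_{i\leq\max A}(1+\gamma_iz)^{x-1}\prod_{i>\max A}(1+\gamma_iz)^x.
\]
So the second polynomial in (\ref{eq:claim}) is a nonnegative combination of products
\[
x\prod_{i\leq\max A}(x-1)_{j_i}\prod_{i>\max A}(x)_{j_i},\qquad\sum_ij_i=m-a.
\]
The set of zeros of such a product is again of the form $\{0,\ldots,\omega-1\}$, which
proves (\ref{eq:claim}).

It remains to show that our series $F$ lie in $\mathcal{L}$. We use a theorem of Laguerre
(see \cite{crcs}). If $\sum_ju_jz^j$ is a real-rooted polynomial, then so is
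$\sum_j\theta_ju_jz^j$, both for $\theta_j=\Gamma(v)/\Gamma(v+j)$ with $v>0$ and for
$\theta_j=Q^{j^2/2}$ with $0<Q<1$. As $\theta_0=1$ and $\theta_j>0$, these operations
preserve $\mathcal{L}$. In case (a),
\[
(dj)!=d^{dj}\prod_{s=1}^d\frac{\Gamma(j+s/d)}{\Gamma(s/d)},
\]
where the factor for $s=d$ is $j!$. So $F$ is obtained from $e^z\in\mathcal{L}$ by
operations of the first kind and a positive rescaling of $z$. In case (b), put $Q=1/q$.
Then $1/g_j=Q^{j^2}/\prod_{i=1}^j(1-Q^i)$, so $F$ is obtained by one operation of the
second kind from Euler's product
\[
\prod_{i\geq1}(1+Q^{i-1/2}z)=\sum_{j\geq0}\frac{Q^{j^2/2}z^j}{\prod_{i=1}^j(1-Q^i)}.
\]
Now (\ref{eq:exp}) and (\ref{eq:claim}) give positivity.

(ii) For $P^T_\bot$, use Proposition~\ref{prop:tool}(iii). The elements of $P$ below a
given one form a product of posets $\mathfrak{D}_j$, with one further factor
$\mathfrak{E}_{j,a}$ in the embedded case. An interval not containing $\bot$ is a product
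of partition lattices. We conclude by (F3), as for Proposition~\ref{prop:main}(vi).
\end{proof}

\section{The length of a random chain}\label{sec:law}
Lengyel \cite{len} estimated the total number of chains of $\Pi(n)$. We show that the
proportion of longest chains decays at the same exponential rate in all positive partition
posets, and we find the distribution of the length. This applies to $\C(n)$ and, more
generally, to the posets of Propositions~\ref{prop:main}(v) and~\ref{prop:teams}. The
passage from real zeros to normality is Harper's method \cite{har}.
\begin{proposition}\label{prop:law}
Let $P$ run through a sequence of positive partition posets with $r\to\infty$. Let $Y$ be
the number of intermediate elements of a uniformly random chain from $\bot$ to $\top$ in
$P_\bot$.
\begin{enumerate}
\item The probability that the chain has the greatest possible length is
$(\ln2)^{r+o(r)}$.
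\item We have $\mathbb{E}Y\sim\dfrac r{2\ln2}$ and
$\operatorname{Var}Y\sim\dfrac{1-\ln2}{4(\ln2)^2}\,r$. Moreover,
$(Y-\mathbb{E}Y)/\sqrt{\operatorname{Var}Y}$ converges in distribution to the standard
normal law.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $c:=c_{P_\bot}$ and $H:=H_P^{\{2,\ldots,r\}}$, so that $H(1)$ is the number of longest
chains. By Proposition~\ref{prop:tool}(ii), $H(t)/H(1)=\mathbb{E}\,t^X$, where $X$ is the
number of ascents of a sequence of independent variables $a_i\in[i]$. For $i<r$, the
probability that $a_i=j$ is proportional to $j$.

Let $V_1,\ldots,V_r$ be independent with density $2v$ on $[0,1]$, and let $X'$ be their
number of ascents. For $i<r$, we may realize $a_i$ as the least $j\geq1$ with
$j(j+1)\geq i(i+1)V_i^2$. Then $|a_i-iV_i|\leq1$. Hence, for $2\leq i<r$, the events
$a_{i-1}<a_i$ and $V_{i-1}<V_i$ agree unless $|V_i-V_{i-1}|\leq3/i$. Given
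$V_1,\ldots,V_{i-1}$, this exception has probability at most $12/i$. If $K$ is the number
of exceptions, then $|X-X'|\leq K+1$, and for each fixed $\tau\geq1$,
\[
\mathbb{E}\,\tau^K\leq\prod_{i<r}(1+12\tau/i)=e^{o(r)}.
\]

The variable $X'$ has the Eulerian distribution, and
$\sum_r\mathbb{E}\,t^{X'}z^r=(t-1)/(t-e^{(t-1)z})$. For $t>0$, the pole nearest to the
origin gives $\frac1r\ln\mathbb{E}\,t^{X'}\to\Lambda(t):=\ln\frac{t-1}{\ln t}$, with
$\Lambda(1)=0$. By H\"older's inequality and the bound on $K$, all limit points of
$\frac1r\ln\mathbb{E}\,t^X$ lie between $\theta\Lambda(t^{1/\theta})$ and
$\Lambda(t^\theta)/\theta$, for every $\theta>1$. Letting $\theta\to1$ and using
(\ref{eq:ch}), we obtain
\[
\frac1r\ln\frac{c(t)}{H(1)}\longrightarrow-\ln\ln(1+1/t)\qquad(t>0).
\]
The case $t=1$ is (i).

Since the zeros of $c$ lie in $[-1,0]$, the functions
$\psi_r(t):=\frac1r\ln(c(t)/c(1))$ are holomorphic and locally uniformly bounded for
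$\operatorname{Re}t>0$. By Vitali's theorem they converge, together with their
derivatives, to $\ln\ln2-\ln\ln(1+1/t)$. The estimates in (ii) follow from
$\mathbb{E}Y=r\psi'_r(1)$ and $\operatorname{Var}Y=r(\psi'_r(1)+\psi''_r(1))$. Finally, the
factorization of $c$ shows that $Y$ is distributed as a sum of independent Bernoulli
variables. Its variance tends to infinity, so the central limit theorem applies.
\end{proof}

\section{Limits of real-rootedness}\label{sec:lim}
We first show that purity alone is not enough in Proposition~\ref{prop:main}(v) and (vi).
\begin{example}
Let $n=6$ and $d=1$, and let $\F$ consist of the coalitions containing $\{1,2,3\}$ or
$\{4,5,6\}$. Then $\Delta$ consists of two disjoint triangles, and $\C(\F,1)$ consists of
two copies of $\Pi(4)$ sharing only their top. Without its top, $\Pi(4)$ has 14, 31 and 18
chains with one, two and three elements. So the chain polynomial of $\C(\F,1)_\bot$ is
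$1+28t+62t^2+36t^3$. Its discriminant is $-10768$, hence two of its zeros are not real.
\end{example}

Next, (v) and (vi) do not extend to rank-selected subposets of intervals. Let $\pi$ be a
partition into $\ell$ blocks of size 3 and let $S\in\pi$. In $\C(3\ell)_\bot$, the interval
from an atom below $(S,\pi)$ to $(S,\pi)$ is isomorphic to $\Pi(3)^\ell$.
\begin{proposition}\label{prop:fail}
Let $\ell$ be a multiple of $625$ and $i:=13\ell/125$. In $\Pi(3)^\ell$, keep the bottom,
the top and the elements of ranks $i$, $\ell$ and $2\ell-i$. Let $1+c_1t+c_2t^2+c_3t^3$ be
the resulting chain polynomial. Then $c_1c_3/c_2^2$ tends to infinity exponentially in
$\ell$. So for large $\ell$ this polynomial is neither log-concave nor real-rooted.
\end{proposition}
\begin{proof}
The lattice $\Pi(3)$ is self-dual, with levels of sizes $1,3,1$. Put
\[
u:=\tfrac1{10},\qquad A:=1+3u+u^2,\qquad B:=1+u,\qquad Z:=2A+3B^2=\tfrac{25}4.
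\]
The middle level of $\Pi(3)^\ell$ is its largest, so $c_1\geq5^\ell/(2\ell+1)$.

There are 22 triples $y_1\leq y_2\leq y_3$ in $\Pi(3)$. Give each the probability
$u^{\operatorname{rk}y_1+2-\operatorname{rk}y_3}/Z$. These numbers are multiples of $1/625$
and have sum 1. The mean of $\operatorname{rk}y_1$ is $(3uB+3u+2u^2)/Z=13/125$. By duality,
the means of $\operatorname{rk}y_2$ and $\operatorname{rk}y_3$ are $1$ and $2-13/125$.

Draw $\ell$ triples independently. There are at most $(\ell+1)^{22}$ possible frequency
vectors, and the most likely one is $\ell$ times the vector of probabilities. Every
sequence with these frequencies has probability $u^{2i}/Z^\ell$, and is a chain of
$\Pi(3)^\ell$ with ranks $i,\ell,2\ell-i$. Hence
\[
c_3\geq(\ell+1)^{-22}Z^\ell u^{-2i}.
\]

Let $R$ be the number of chains with ranks $i,\ell$. Weighting each pair $y_1\leq y_2$ by
$u^{\operatorname{rk}y_1}w^{\operatorname{rk}y_2}$ gives
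$Ru^iw^\ell\leq(1+3Bw+Aw^2)^\ell$ for all $w>0$. With $w=A^{-1/2}$ we get
$R\leq(2\sqrt A+3B)^\ell u^{-i}$. By duality there are also $R$ chains with ranks
$\ell,2\ell-i$. The levels $i$ and $2\ell-i$ have at most $A^\ell u^{-i}$ elements each, so
they carry at most $(A^2\,10^{13/125})^\ell u^{-i}$ chains with two elements. Since
$A^2\,10^{13/125}<5<2\sqrt A+3B$, we have
\[
c_2\leq3\,(2\sqrt A+3B)^\ell u^{-i}.
\]
The three bounds give the result, because $5Z-(2\sqrt A+3B)^2=6(\sqrt A-B)^2>0$.
\end{proof}

\section{Concluding remarks}
In terms of coalition formation, the results can be read as follows.
\begin{itemize}
\item In $\C(n)_\bot$, the merging processes between two states are counted for every
number of steps, and these counts are the coefficients of a real-rooted polynomial.
\item This property survives a Cohen--Macaulay restriction on the distinguished coalition,
combined with a divisibility restriction on the others. It also holds for balanced teams.
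\item The processes with one binary merger per step are an exponentially small fraction of
all processes from $\bot$ to the top of $\C(n)_\bot$. A typical process has about $0.72\,n$
steps.
\item Log-concavity can be lost if one prescribes both the end states and the levels at
which the process is observed.
\end{itemize}
Our conditions on $\F$ are sufficient ones. We leave open the characterization of the
families $\F$ for which $\C(\F,d)_\bot$ has a real-rooted chain polynomial.

\begin{thebibliography}{99}
\bibitem{aafj} J.~M. Alonso-Meijide, M.~\'Alvarez-Mozos, M.~G. Fiestras-Janeiro and
A.~Jim\'enez-Losada. Some structural properties of a lattice of embedded coalitions.
\emph{Int. J. General Systems}, 46:123--143, 2017.
\bibitem{adk} C.~A. Athanasiadis, T.~Douvropoulos and K.~Kalampogia-Evangelinou. Two
classes of posets with real-rooted chain polynomials. arXiv:2307.04839.
\bibitem{ake} C.~A. Athanasiadis and K.~Kalampogia-Evangelinou. Chain enumeration,
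partition lattices and polynomials with only real roots. arXiv:2205.03796.
\bibitem{bra} P.~Br\"and\'en. Unimodality, log-concavity, real-rootedness and beyond. In
\emph{Handbook of Enumerative Combinatorics}. CRC Press, 2015.
\bibitem{bsl} P.~Br\"and\'en and L.~Saud Maia Leite. Totally nonnegative matrices, chain
enumeration and zeros of polynomials. arXiv:2412.06595.
\bibitem{brwe} F.~Brenti and V.~Welker. $f$-vectors of barycentric subdivisions.
\emph{Math. Z.}, 259:849--865, 2008.
\bibitem{crcs} T.~Craven and G.~Csordas. Composition theorems, multiplier sequences and
complex zero decreasing sequences. In \emph{Value Distribution Theory and Related Topics}.
Kluwer, 2004.
\bibitem{ehre} R.~Ehrenborg and M.~Readdy. The M\"obius function of partitions with
restricted block sizes. \emph{Adv. Appl. Math.}, 39:283--292, 2007.
\bibitem{gra} M.~Grabisch. The lattice of embedded subsets. \emph{Discrete Appl. Math.},
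158:479--488, 2010. arXiv:1002.3814.
\bibitem{grfu} M.~Grabisch and Y.~Funaki. A coalition formation value for games in
partition function form. \emph{European J. Oper. Res.}, 221:175--185, 2012.
\bibitem{har} L.~H. Harper. Stirling behavior is asymptotically normal. \emph{Ann. Math.
Statist.}, 38:410--414, 1967.
\bibitem{len} T.~Lengyel. On a recurrence involving Stirling numbers. \emph{European J.
Combin.}, 5:313--321, 1984.
\bibitem{ros} G.~Rossi. The geometric lattice of embedded subsets. arXiv:1612.05814.
\bibitem{sag} B.~E. Sagan. Shellability of exponential structures. \emph{Order}, 3:47--54,
1986.
\bibitem{sta78} R.~P. Stanley. Exponential structures. \emph{Stud. Appl. Math.},
59:73--82, 1978.
\bibitem{sta96} R.~P. Stanley. \emph{Combinatorics and Commutative Algebra}. Birkh\"auser,
2nd edition, 1996.
\bibitem{thlu} R.~M. Thrall and W.~F. Lucas. $N$-person games in partition function form.
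\emph{Naval Res. Logist. Quart.}, 10:281--298, 1963.
\bibitem{wac} M.~L. Wachs. A basis for the homology of the $d$-divisible partition lattice.
\emph{Adv. Math.}, 117:294--318, 1996.
\bibitem{wag} D.~G. Wagner. Total positivity of Hadamard products. \emph{J. Math. Anal.
Appl.}, 163:459--483, 1992.
\end{thebibliography}

\end{document}
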